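# PRICE ADJUSTMENT BY BISECTION: AN UNCOUPLED RELAXATION METHOD THAT CLEARS ASSIGNMENT MARKETS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a price adjustment rule in which each seller observes only the excess demand for its own object and conducts a cautious binary search for its price. It applies to markets for indivisible objects with $K$ price levels, in which ties are broken and demand satisfies substitutability and the law of aggregate demand. Preferences need not be quasi-linear. With $n$ objects in unit supply, the rule reaches an exact equilibrium from any state after $O(n^3\log(2nK))$ price changes. This holds even if buyers act on prices that are up to $B$ periods old, given bounds on $B$ and on the size of the market. The number of periods is polynomial in $n$, $B$, the total demand, and $\log K$. There is no ε-scaling and no communication among sellers. A second version needs none of these bounds and is still polynomial. If delays are unbounded, every deterministic rule that uses the same information and can recover from a change of preferences needs $\Omega(K)$ price changes.

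## 1. Introduction

A relaxation method changes one price at a time on the basis of local information. Bertsekas's auction algorithm [1] showed that such a method can solve the assignment problem. With a fixed bidding increment ε it tolerates arbitrary communication delays. It also suffers from price wars, so the number of bids can be proportional to the number $K$ of price levels, which is exponential in the length of the data. The ascending processes of matching theory [2]-[5] have the same defect.

One remedy is ε-scaling [1], which replaces $K$ by $\log K$. It requires all participants to pass together from one value of ε to the next. Its analysis also depends on quasi-linear utility, under which an increment of ε means the same thing to every person at every price. Increments chosen individually by the participants are suggested as a heuristic in [6].

A second remedy is to give the problem to a central solver, as in [7], [8]. In the markets considered here, the map that adds excess demand to prices is nonexpansive in the $\ell_1$ norm. Approximate fixed points of such maps can be found with polynomially many queries [9] and, by very recent work, in polynomial time [10], [11]. These algorithms use the whole excess demand vector to choose the next price vector.

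Neither remedy explains how a market could find its own prices quickly, a question that [1] expressly leaves aside. Decentralized processes for assignment markets and trading networks are studied in [12]-[15]. The convergence bounds that we know of for them are polynomial in $K$ rather than in $\log K$. The fast tâtonnement of Cole and Fleischer [16] requires bounded elasticities, whereas the demand for an indivisible object jumps.

The purpose of this paper is to show that price wars can be avoided with neither a center nor a common scale of money. Following [17], we call a rule *uncoupled* if each seller's price depends only on its own past prices and excess demands. For markets satisfying Assumptions A1-A3 of Section 2, we prove the following.

a) An uncoupled rule reaches an exact equilibrium from any state in a number of periods polynomial in the number of objects, the quantities supplied and demanded, and $\log K$ (Proposition 4). A variation selects the least equilibrium (Proposition 5).

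b) The rule remains polynomial under bounded delays and occasional false reports (Proposition 6). The sellers need not know the delay bound or the size of the market (Proposition 7).

c) Under unbounded delays, no deterministic uncoupled rule that recovers from changes of preferences can avoid a price war (Proposition 8).

To our knowledge, these are the first bounds polynomial in $\log K$ for an uncoupled process in markets with general preferences.

Each seller uses probabilistic bisection [18], [19], a form of multiplicative weights, with the uniform mixing of [20]. Probabilistic bisection was designed for a fixed target and random errors. Here each seller's target moves with all the other prices, and its observations can mislead it systematically. The basic $\ell_1$ inequality, which also underlies [9], says only that misleading observations do not outweigh correct ones when added over all sellers. Our main step (Proposition 3) is to obtain a strictly positive margin, by counting an unsold unit slightly more heavily than an unfilled order. The proof uses a forest attached to the least equilibrium, which is related to the rotations of stable marriage [21].

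The contribution concerns how little information and coordination are needed. On a single computer the method is slower than ε-scaling, and its constants are large. Its bounds are polynomial in the quantities traded, not in their logarithms. We take buyers to be price takers and do not analyze incentives.

Section 2 describes the method, Section 3 proves its convergence, Section 4 treats delays, and Section 5 specializes to the problem of [1].

## 2. Market Clearing by Means of Bisection

There are $n$ objects, each with its own seller and a price $p_j\in\{0,\dots,K\}$, where $K\ge1$. The market is described by an *excess demand* $z(p)\in\mathbb Z^n$. Let $e_j$ be the $j$th unit vector. We assume throughout:

**A1.** If $p_j<K$, then $z(p+e_j)-z(p)$ is $0$, or $-e_j$, or $e_k-e_j$ for some $k\ne j$.

**A2.** If $p_j=K$, then $z_j(p)\le0$.

**A3.** For some positive integers $s$ and $U$, we have $z_j(p)\ge-s$ and $\|z(p)\|_1\le U$ for all $j$ and $p$.

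Thus a unit price rise drives away at most one unit of demand, which moves to another object or leaves the market. In particular,

$$p\le q,\ p_k=q_k\ \Longrightarrow\ z_k(p)\le z_k(q),\tag{1}$$

$$p\le q\ \Longrightarrow\ \sum_j z_j(p)\ge\sum_j z_j(q).\tag{2}$$

The *surplus* of object $j$ is $g_j(p)=z_j(p)$, except that $g_j(p)=0$ if $p_j=0$ and $z_j(p)<0$. We call $p$ an *equilibrium* if $g(p)=0$.

The main example is matching with contracts [2], [3], [5], with prices viewed as cutoffs [22]. Seller $j$ has $s_j\le s$ units and a list of $K$ contracts, numbered $0,\dots,K-1$ from its least to its most preferred. Each contract names one person and the terms of sale, so the list also breaks ties between persons who pay the same amount. At price $p_j$, the contracts numbered $p_j$ or higher are available. Each person chooses from its available contracts, and $z_j$ is the number of chosen contracts of $j$ minus $s_j$.

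In an *assignment market*, each person takes its best acceptable contract, if any, under an arbitrary strict ranking. This allows budgets and income effects of any kind. More generally, a person may choose several contracts, subject to two conditions when a contract is withdrawn:

- the other chosen contracts remain chosen (substitutability);
- the number of chosen contracts does not increase (the law of aggregate demand).

A unit price rise withdraws one contract from one person, so A1 holds. A2 is clear, and we can take $U$ to be the total supply plus the largest total demand. At an equilibrium the chosen contracts are pairwise stable. Indeed, any other contract is either available and declined by its person, or is ranked by a sold-out seller below all the contracts that it holds.

We now describe the method. In each period $t=0,1,\dots$, seller $j$ posts a price $p_j(t)$ and receives an integer *report* $y_j(t)$. We always assume $\|y(t)\|_1\le U$, and we call the period *exact* if $y(t)=g(p(t))$.

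The parameters are $\delta\in(0,1/4]$, $\eta\in(0,1/16]$, and an integer $H$. A seller's *state* consists of its price $p$, a probability vector $w$ on $\{0,\dots,K\}$, and two counters $c^+,c^-\ge0$ with $c^++c^-<H$. In every period each seller does the following.

**Observation Phase:** If the report $y$ is positive, add $y$ to $c^+$. If it is negative, add $|y|$ to $c^-$.

**Revision Phase:** If $c^++c^-\ge H$, let

$$\Phi(h)=\begin{cases}c^+-(1+\delta)c^- & \text{if } h>p,\\ -c^+-(1+\delta)c^- & \text{if } h=p,\\ -c^++(1+\delta)c^- & \text{if } h<p.\end{cases}$$

Multiply each $w(h)$ by $1+\eta\Phi(h)/H$ and normalize. Then replace $w(h)$ by $(1-\eta^2)w(h)+\eta^2/(K+1)$. Reset both counters to zero, and set $p$ to a median of $w$, that is, a level with $w\{h>p\}\le1/2$ and $w\{h<p\}\le1/2$.

Prices change only at revisions, and a seller with zero report does nothing. Sellers need no names and do not need to know the date. If $w$ is initially uniform, then after $Q$ revisions it is constant on each of at most $2Q+1$ intervals, so the $K+1$ weights need not be stored separately.

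## 3. Properties of the Method

We first consider one seller. Define the *score* of level $h$, in a period with price $p$ and report $y$, by

$$\sigma(h;p,y)=\begin{cases}\omega(y)&\text{if }(h-p)y>0,\\-\omega(y)&\text{otherwise,}\end{cases}\qquad \omega(y)=\begin{cases}y&\text{if }y\ge0,\\(1+\delta)|y|&\text{if }y<0.\end{cases}$$

A level scores positively when the report points toward it. The number $\Phi(h)$ is the total score of $h$ since the previous revision. Let

$$\Gamma=\frac{2H}{\eta}\ln\frac{K+1}{\eta^2}.$$

**Proposition 1:** Suppose a seller starts in any state and receives any finite sequence of real reports with $|y(t)|\le H$. Then for every level $h$,

$$\sum_t\sigma(h;p(t),y(t))\le\Gamma+6\eta\sum_t|y(t)|.$$

**Proof:** The periods up to the first revision have $\sum|y|<2H$, and those after the last revision have $\sum|y|<H$. Together they contribute at most $4H\le\Gamma/2$.

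Consider any revision other than the first. The old price is a median, so

$$\sum_h w(h)\Phi(h)=c^+\big(2w\{h>p\}-1\big)+(1+\delta)c^-\big(2w\{h<p\}-1\big)\le0.$$

Hence normalization does not decrease any weight. Let $c=c^++c^-\in[H,2H)$ and $x=\eta\Phi(h)/H$. Then $|x|\le1/2$ and $x^2\le(25/8)\eta^2c/H$. Using $\ln(1+x)\ge x-x^2$ and $\ln(1-\eta^2)\ge-2\eta^2$, we see that the new weights $w'$ satisfy

$$\ln w'(h)-\ln w(h)\ge\frac{\eta\Phi(h)}{H}-\frac{6\eta^2c}{H}.$$

After the first revision every weight lies between $\eta^2/(K+1)$ and $1$. Adding the inequalities and multiplying by $H/\eta$ completes the proof. **Q.E.D.**

Thus no level can accumulate much score. We will show that, away from equilibrium, certain levels must do so.

Let $p^*$ be the least vector with $z(p^*)\le0$. It exists because the set of such vectors is nonempty by A2, and is closed under coordinatewise minimum by (1). Let $J=\{j\mid p_j^*>0\}$ and $e_0=0$.

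**Proposition 2:** The vector $p^*$ is the least equilibrium. For each $j\in J$ there is $f(j)\in\{0,\dots,n\}\setminus\{j\}$ such that

$$z(p^*-e_j)=z(p^*)+e_j-e_{f(j)},\tag{3}$$

and $f$ has no cycle in $J$.

**Proof:** Let $j\in J$. By (1), $z_k(p^*-e_j)\le0$ for $k\ne j$, so minimality gives $z_j(p^*-e_j)\ge1$. By A1, $z_j(p^*)=0$ and (3) holds. Thus $p^*$ is an equilibrium, and it is clearly the least one.

Suppose $I\subset J$ is a cycle of $f$, and let $q=p^*-\sum_{j\in I}e_j$. For $k\notin I$ we have $z_k(q)\le0$ by (1). For $k\in I$, choose $j\in I$ with $f(j)=k$. By (1), A1 and (3),

$$z_k(q)\le z_k(p^*-e_j-e_k)\le z_k(p^*-e_j)+1=0.\tag{4}$$

Hence $z(q)\le0$, contradicting minimality. **Q.E.D.**

We regard $f(j)$ as the parent of $j$ in a forest. For $j\in J$, let $\nu_j$ be the number of descendants of $j$, including itself, and let $\lambda_j=\nu_j/(4n)$. For $j\notin J$, let $\lambda_j=0$. Define a random level $h_j$, used only in the analysis, by

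$$h_j=p_j^*-1\ \text{ with probability }\lambda_j,\qquad h_j=p_j^*\ \text{ otherwise.}$$

The next result is the heart of the paper. For later use we let each seller have its own parameter $\delta_j$, with corresponding score $\sigma_j$.

**Proposition 3:** Suppose $0<\delta\le\delta_j\le\bar\delta:=1/(4ns)$ for all $j$. Then for every price vector $p$,

$$\sum_j \mathbf E\,\sigma_j(h_j;p_j,g_j(p))\ge\frac\delta2\,\|g(p)\|_1.$$

**Proof:** For a set $I$ of objects write $z_I=\sum_{j\in I}z_j$ and $z_I^-=\sum_{j\in I}z_j^-$, where $z_j^-=\max\{-z_j,0\}$. An omitted argument is $p$. Define

$$V=\{j\mid p_j>p_j^*\}\cup\{j\mid p_j=p_j^*,\ z_j>0\},$$

$$S=\{j\mid p_j<p_j^*\},\qquad T=\{j\in J\mid p_j=p_j^*,\ z_j<0\},\qquad L=S\cup T.$$

Note that $L\subset J$. Objects outside $V\cup L$ have zero surplus and zero score. We treat $V$ and $L$ separately.

*a) The objects in $V$.* For $j\in V$ we have $g_j=z_j$, and the score is $-z_j+\delta_jz_j^-$ for either value of $h_j$. We can pass from $p^*$ to $p$ by raising prices in $V$ and lowering prices outside $V$. By A1, no such step increases $z_V$. Therefore

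$$z_V(p)\le z_V(p^*)\le0.\tag{5}$$

It follows that $z_V^-\ge\frac12\sum_{j\in V}|g_j|$. So the total score on $V$ is at least $\frac\delta2\sum_{j\in V}|g_j|$.

*b) The scores in $L$.* Let $R=\{j\mid p_j=p_j^*-1,\ z_j>0\}\subset S$. The expected score of $j$ is

- equal to $(1-2\lambda_j)z_j$ if $j\in R$;
- equal to $(1-2\lambda_j)(1+\delta_j)z_j$ if $j\in T$;
- at least $z_j-\delta_jz_j^-$ if $j\in S\setminus R$.

Hence the total expected score on $L$ is at least

$$z_L-\frac1{2n}\sum_{j\in R\cup T}\nu_jz_j-\bar\delta z_L^-.\tag{6}$$

We show in c) and d) below that

$$z_L\ge0,\qquad \sum_{j\in R\cup T}\nu_jz_j\le nz_L-|L\setminus R|.\tag{7}$$

By A3, $z_L^-\le s|L\setminus R|$. Given (7), expression (6) is therefore at least

$$\frac12z_L+\Big(\frac1{2ns}-\bar\delta\Big)z_L^-=\frac12z_L+\bar\delta z_L^-\ge\frac\delta2\big(z_L+2z_L^-\big)\ge\frac\delta2\sum_{j\in L}|g_j|.$$

Together with a), this proves the proposition.

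*c) Excess demand at the coordinatewise minimum.* Let $r=\min\{p,p^*\}$, so that $r_j<p_j^*$ exactly when $j\in S$. We pass from $r$ to $p$ by raising prices outside $L$, so $z_j(r)\le z_j(p)$ for all $j\in L$. Since $\nu_j\le n$, it suffices to prove (7) with $z$ evaluated at $r$ and with the sets unchanged.

Let $X=\{f(j)\mid j\in S\}\setminus L$, a set that may contain $0$. For each object $k\notin L$, (1) gives $z_k(r)\le z_k(p^*)$. If $k\in X$, then $r\le p^*-e_j$ for a child $j$ of $k$, and (1) and (3) give $z_k(r)\le z_k(p^*)-1$. Similarly, by (2) and (3), the sum $\sum_k(z_k(r)-z_k(p^*))$ over all objects is nonnegative, and it is at least $1$ if $0\in X$. Since $z_L(p^*)=0$, we obtain

$$z_L(r)\ge|X|.\tag{8}$$

Let $R'$ be the set of members of $R$ that have no child in $S$. For $j\in R$ we have $z_j(r)\le z_j(p^*-e_j)=1$. For $j\in R\setminus R'$, the calculation in (4) gives $z_j(r)\le0$. For $k\in T$ we have $z_k(r)\le z_k(p)\le-1$. Thus

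$$\sum_{j\in R\cup T}\nu_jz_j(r)\le\sum_{j\in R'}\nu_j-\sum_{k\in T}\nu_k.\tag{9}$$

*d) Counting descendants.* Each $j\in S$ has a first ancestor outside $S$, and this ancestor lies in $T\cup X$. For $k\in T\cup X$, let $S_k$ be the set of $j\in S$ for which it is $k$.

If $j\in R'\cap S_k$, no other member of $S_k$ is a descendant of $j$, since otherwise $j$ would have a child in $S$. So the subtrees rooted at the members of $R'\cap S_k$ are disjoint from each other and from $S_k\setminus R'$. All these sets consist of proper descendants of $k$. Hence

$$\sum_{j\in R'\cap S_k}\nu_j+|S_k\setminus R'|\le\begin{cases}\nu_k-1&\text{if }k\in T,\\ n&\text{if }k\in X.\end{cases}$$

Adding over $k$, we find

$$\sum_{j\in R'}\nu_j-\sum_{k\in T}\nu_k\le n|X|-|S\setminus R'|-|T|\le n|X|-|L\setminus R|.$$

Combining this with (8) and (9) gives (7) at $r$. **Q.E.D.**

We now choose, for all sellers,

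$$\delta=\frac1{4ns},\qquad\eta=\frac\delta{48},\qquad H\ge U,\tag{10}$$

and we write $\Theta=n^3s^2\log(2nsK)$. Note that $n\Gamma/\delta=O(H\Theta)$.

Consider any finite initial stretch of periods. Let $M=\sum_t\|y(t)\|_1$, let $Q$ be the number of revisions, and let $E$ be the number of inexact periods. A seller accumulates reports of total size at least $H$ between consecutive revisions, so

$$Q\le n+M/H.\tag{11}$$

By Proposition 3, the total expected score of the levels $h_j$ is at least $\frac\delta2\|y(t)\|_1$ in an exact period. In any period it is at least $-\frac54\|y(t)\|_1$. Over the whole stretch it is therefore at least $\frac\delta2M-\frac32UE$. By Proposition 1, it is at most $n\Gamma+6\eta M$. Hence

$$\frac{3\delta}8M\le n\Gamma+\frac32UE.\tag{12}$$

If $E=0$, then $M=O(H\Theta)$. Each exact period out of equilibrium adds at least $1$ to $M$, and exact reports at an equilibrium cause no revision. We have proved:

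**Proposition 4:** Let the parameters satisfy (10), and let all periods be exact. From any initial states, the sellers make $O(\Theta)$ revisions in all, and after $O(H\Theta)$ periods the prices are constant and form an equilibrium.

Since the initial states are arbitrary, the same bounds hold afresh after every change in the market.

The equilibrium reached need not be $p^*$, which in an assignment market is the one that every person likes best. A small variation selects $p^*$. A seller with a positive price and a zero report now treats the report as $-\eta$.

**Proposition 5:** Let $0<\theta<1$, $\delta=1/(4ns)$, $\eta=\theta\delta/(48n)$ and $H=U$, and let all periods be exact. Under the variation, from any initial states and for every $\tau$, the price vector equals $p^*$ in all but $\theta\tau+5n\Gamma/\eta$ of the first $\tau$ periods.

**Proof:** Let $M=\sum_t\|g(p(t))\|_1$. The fictitious reports have total size at most $n\eta\tau$. The argument for (12) gives $\frac{3\delta}8M\le n\Gamma+\frac32n\eta\tau$, so

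$$M\le\frac{3n\Gamma+4n\eta\tau}{\delta}.$$

Now let $h_j$ instead equal $0$ or $p_j^*$, each with probability $1/2$. Objects outside $V$ then have expected score zero. The total score on $V$ is $-z_V+\delta z_V^-$, plus at least $\eta$ for each $j\in V$ with $z_j=0$. By (5), this is nonnegative, and it is at least $\eta$ whenever $p\not\le p^*$. If there are $\tau'$ periods with $p\not\le p^*$, Proposition 1 gives $\eta\tau'\le n\Gamma+6\eta(M+n\eta\tau)$. Hence

$$\tau'\le\frac{2n\Gamma}{\eta}+\frac{30n\eta\tau}{\delta}.$$

An equilibrium $p\le p^*$ equals $p^*$. So at most $M+\tau'$ periods have $p\ne p^*$, and the two bounds give the result. **Q.E.D.**

With $\theta=1/4$, for example, each seller can identify $p_j^*$ after polynomially many periods as the price that it has posted most often.

## 4. Asynchronous Implementation

The sellers already revise at different times. We now let information be out of date as well. Given an integer $B\ge0$, call period $t$ *quiet* if $t\ge B$ and $p(t-B)=\dots=p(t)$. We require exact reports only in quiet periods. This covers the case where each person acts on its own mixture of prices, each up to $B$ periods old. We retain the assumption that every seller receives one report per period.

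**Proposition 6:** Let $\delta$ and $\eta$ be as in (10), and let $H=U(1+48nsB)$. Suppose all but $F$ of the quiet periods are exact. Then, from any initial states, there are $O(\Theta+nsUF/H)$ revisions, and the prices are out of equilibrium in $O(H\Theta+nsUF)$ periods. If $F=0$, the prices are constant and form an equilibrium after $O(H\Theta)$ periods.

**Proof:** At most $B(Q+1)$ periods are not quiet. By (11),

$$E\le B(n+1+M/H)+F.$$

The choice of $H$ gives $\frac32UB\le\delta H/8$. Substituting in (12), we obtain

$$\frac\delta4M\le2n\Gamma+\frac32UF.$$

Thus $M=O(H\Theta+nsUF)$, and (11) bounds $Q$. At most $M+B(Q+1)+F$ periods are not quiet, or inexact, or have a nonzero report. Since $B\le H$, this number is $O(H\Theta+nsUF)$. In every other period the prices form an equilibrium.

If $F=0$, a quiet period at an equilibrium causes no revision and is followed by another such period. This proves the last assertion. **Q.E.D.**

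In particular, when $F=0$ the bound on the number of price changes does not depend on the delays.

So far the sellers need bounds on $n$, $s$, $U$ and $B$. We can dispense with these by letting each seller grow more cautious on its own. A seller starts with zero counters and passes through *stages* $m=2,3,\dots$. In stage $m$ it uses

$$\delta=2^{-m},\qquad\eta=4^{-m},\qquad H=4^m,$$

and truncates its reports to $[-H,H]$. It moves to the next stage after $16^m$ revisions. Different sellers may be in different stages.

**Proposition 7:** If all quiet periods are exact, the staged rule reaches an equilibrium and stays there, within a number of periods bounded by a polynomial in $n$, $s$, $U$, $B$ and $\log(K+1)$.

**Proof:** Let $m_0$ be the least integer with $2^{m_0}\ge\max\{4ns,U\}$. Call the stages before $m_0$ *early*, and count scores only in the other stages, where no truncation occurs.

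Fix $\ell\ge m_0$, and consider the periods up to the first one in which some seller completes stage $\ell$. In these periods $M\ge64^\ell$ and $Q\le2n\cdot16^\ell$.

Call a period *faulty* if it is not quiet, or if a seller in an early stage receives a nonzero report. Each seller receives at most $64^{m_0}$ nonzero reports in early stages. The number of faulty periods is therefore

$$E\le B(2n\cdot16^\ell+1)+n\cdot64^{m_0}.$$

In every other period, each seller with a nonzero report has $2^{-\ell}\le\delta_j\le1/(4ns)$, so Proposition 3 applies. The total expected score is thus at least $2^{5\ell-1}-\frac32UE$.

On the other hand, apply Proposition 1 to each stage $m\ge m_0$ of each seller. The reports in that stage have total size at most $2\cdot64^m$. The total score is therefore at most

$$n\sum_{m\le\ell}\Big(2\cdot16^m\ln\big((K+1)16^m\big)+12\cdot16^m\Big).$$

Comparing the two bounds, we get

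$$32^\ell=O\Big(n\,16^\ell\big(\ell+\ln(K+1)+UB\big)+nU\,64^{m_0}\Big).$$

Hence $2^\ell$ is polynomially bounded, and so are the total numbers of revisions and of nonzero reports. A quiet period at an equilibrium must therefore occur within polynomially many periods, and it persists as before. **Q.E.D.**

The auction algorithm with fixed ε terminates under arbitrary finite delays [1]. It is natural to ask whether an uncoupled rule can do so with a number of price changes polynomial in $\log K$. Call a rule *recovering* if its prices eventually settle at an equilibrium in every run in which, from some period on, the market is fixed and the reports are exact. The rule of Section 2 with parameters (10) is recovering, by Proposition 4.

**Proposition 8:** Let $K\ge3$. Consider any deterministic uncoupled rule that is recovering for assignment markets with two objects in unit supply and three persons. There is a run with finite delays and a single change of preferences, after which the rule makes at least $K/2-1$ price changes.

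**Proof:** At first no contract is acceptable to anyone, and we wait until the prices settle at $(0,0)$. We then switch to the following market. Contract $h$ of either object names person $h\bmod3$. All contracts are acceptable, and persons prefer lower numbers, with ties resolved in favor of object 1.

If one price is at least $3$ below the other, all three persons choose the cheaper object. Hence either of $g_1=0$ and $g_2=0$ implies $|p_1-p_2|\le2$. If some price is at most $K-3$, the total demand is $3$, so there is no equilibrium.

Let the persons see the current price of object 1, but keep the price of object 2 that they see frozen at $x_0=0$. Seller 1 then receives the exact reports of a fixed market, in which the frozen contracts of object 2 serve as outside options. Since the rule is uncoupled and recovering, seller 1 eventually posts a price $x_1$ at which its surplus against $x_0$ is zero.

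Now freeze the visible price of object 1 at $x_1$, and show the current price of object 2, until seller 2 posts a price $x_2$ with zero surplus against $x_1$. Continue alternately. We have $|x_{i+1}-x_i|\le2$, so $x_i\le2i$.

If $x_{i+2}=x_i$, then $x_i$ and $x_{i+1}$ form an equilibrium, which is impossible when $2i\le K-3$. Each such $i$ therefore accounts for a separate price change, and there are at least $K/2-1$ of them. After these steps we let all information be current. **Q.E.D.**

## 5. The Classical Assignment Problem

We return to the problem of [1], with $N\ge2$ persons, $N$ objects, and integer values $a_{ij}$ on the allowed pairs. Let $C\ge1$ be an integer with $|a_{ij}|\le C$, and assume that a complete assignment exists.

Set $a'_{ij}=a_{ij}+2NC+1$. Every matching of maximum $a'$-value is then complete, and is optimal for the original values. Fix $\varepsilon=1/(N+1)$. Contract number $Nm+i-1$ of object $j$ offers it to person $i$ for the amount $m\varepsilon$, where $0\le m\varepsilon\le2NC+C+1$. The contract is acceptable if the pair is allowed and the profit $a'_{ij}-m\varepsilon$ is positive. Persons rank contracts by profit, with ties broken by object number. This is an assignment market with $n=N$, $s=1$, $U=2N$ and $\log K=O(\log(NC))$.

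At an equilibrium, let $\pi_j$ be the amount paid for object $j$ and $v_i$ the profit of person $i$, each taken as zero if there is no contract. The offer of $j$ to $i$ for $\pi_j+\varepsilon$ is available. Hence

$$v_i\ge a'_{ij}-\pi_j-\varepsilon\qquad\text{for every allowed pair }(i,j).$$

This is the ε-complementary slackness condition of [1]. Adding it over any matching shows that the equilibrium matching is within $N\varepsilon<1$ of optimal, and hence optimal. Proposition 6 now gives:

**Proposition 9:** Suppose the persons act on prices at most $B$ periods old, and the sellers use the parameters of Proposition 6. From any initial states, the persons' choices form an optimal complete assignment after $O(N^3\log(NC))$ price changes and $O(N^4(1+NB)\log(NC))$ periods.

Here ε never changes. The bound on price changes exceeds the $O(N^2\log(NC))$ bids of ε-scaling by a factor of $N$. We do not know whether that factor can be removed while keeping the properties of Proposition 6, and we have not tested the method computationally.
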